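# A SHORT PROOF OF THE CONVERGENCE RATE OF INERTIAL SOFT-THRESHOLDING FOR L1-REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnstone and Moulin stated that a heavy-ball term improves the asymptotic linear rate of iterative soft-thresholding for ℓ₁-regularized least-squares. Their result assumes that the solution is strictly complementary and that its active columns are linearly independent. We give a short, self-contained proof under the same assumptions. Global convergence follows from one strong-convexity inequality evaluated at two points, and the rate is the larger root of one quadratic equation. The proof does not need the original restriction of the inertia to values below 1/3. As in the original proof, rates are measured by $k$-th roots of the error; we show that the statement is false for quotients of successive errors.

***Index Terms*—** Inertial proximal methods, heavy ball method, soft-thresholding, linear convergence, overrelaxation.

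## 1. INTRODUCTION

For $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\gamma\ge0$, Problem ℓ₁-LS is

$$\min_x\ F(x)\triangleq\tfrac12\|y-Ax\|^2+\gamma\|x\|_1. \tag{1}$$

The Inertial Iterative Soft-Thresholding Algorithm (I-ISTA) of Johnstone and Moulin [1] has a step size $\tau$ and an inertia $\beta$. Starting from any $x^{-1}=x^0$, it computes

$$z^k=x^k-\tau A^T(Ax^k-y)+\beta(x^k-x^{k-1}),\qquad x^{k+1}=S_{\tau\gamma}(z^k). \tag{2}$$

Here $S_\nu$ applies $a\mapsto\max\{|a|-\nu,0\}\operatorname{sgn}(a)$ to each entry. Equivalently, $S_\nu(z)$ minimizes $\nu\|x\|_1+\frac12\|x-z\|^2$ over $x$. The case $\beta=0$ is ISTA.

The main result of [1], its Theorem 3, gives parameters for which I-ISTA has a better rate than ISTA at a nondegenerate solution. Its proof imports a global convergence theorem and a support identification theorem. It then studies the eigenvalues of the local iteration in two cases, one of which requires differentiating them in $\beta$.

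### 1.1. Contributions in this Paper

We prove the main result of [1] without importing any convergence theorem. The key step is to compare $x^{k+1}$ with $x^{k-1}$ instead of $x^k$, which keeps the quadratic term exact. The proof uses no Opial lemma, subsequence argument or separate uniqueness lemma. Support identification follows from continuity, and one formula for the rate covers both cases of [1].

Theorems 1–3 below form the complete proof. The material after them is supplementary.

### 1.2. Notation

Let $L>0$ be the largest eigenvalue of $A^TA$. Fix a minimizer $x^*$ of (1), and put

$$e^k\triangleq x^k-x^*,\qquad r\triangleq A^T(y-Ax^*),\qquad E\triangleq\operatorname{supp}(x^*).$$

The optimality conditions for (1) are

$$|r_i|\le\gamma\quad\text{and}\quad r_ix_i^*=\gamma|x_i^*|\qquad\text{for all }i. \tag{3}$$

A subscript $E$ selects entries of a vector or columns of a matrix. For $E\neq\emptyset$, let $\mu$ and $L_E$ be the smallest and largest eigenvalues of $A_E^TA_E$. Set $\kappa_E\triangleq L_E/\mu$ and $\kappa'\triangleq L/\mu$, so that $\kappa_E\le\kappa'$. The nondegeneracy hypothesis of [1] is

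**(H)** $\quad\mu>0$, and $|r_i|<\gamma$ for every $i\notin E$ (strict complementarity).

In [1], (H) is imposed at the limit of the iterates. Such a limit is a fixed point of (2), hence a minimizer, so our setting includes that one.

Linear convergence with rate $q<1$ means $\limsup_k\|e^k\|^{1/k}\le q$. This is the property that the proof in [1] derives, in its Eq. (13). The quotient definition in [1, Sec. 1.2] is discussed after Theorem 3.

## 2. PREVIOUS WORK

### 2.1. ISTA and the Heavy Ball Method

Hale, Yin and Zhang [2] analyzed support identification for ISTA and obtained the local rate

$$q_0\triangleq\frac{L-\mu}{L+\mu}\qquad\text{at the step size}\qquad\tau^*\triangleq\frac{2}{L+\mu}. \tag{4}$$

For $\gamma=0$, iteration (2) is Polyak's heavy ball method on a quadratic. Its analysis by scalar recurrences is classical [3], and we use it as [1] does.

### 2.2. Inertial Forward-Backward Splitting

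For global convergence, [1] quotes [4, 5] as allowing $\tau L<2$ and $\beta<1/3$. For identification it cites the preprint [6], whose current version reports errors in several proofs and refers to [7].

According to [7, Sec. 3.1], the result of [5] actually requires $\beta<(2-\tau L)/6$, and [7] relaxes this to $\beta<(2-\tau L)/2$. The unconditional theorem of Liang, Fadili and Peyré [8, Thm. 2.3], specialized to (2), also requires $\beta<(2-\tau L)/6$. At $\tau=\tau^*$ the best of these conditions reads $\beta<1/(\kappa'+1)$. This excludes the choice $\beta=\min\{\beta^*,C\}$ of [1], recalled in Theorem 3, whenever $\kappa'\ge5$ and $C\ge1/6$.

These results therefore leave a gap for ill-conditioned problems, which Theorem 1 closes. Identification for a sequence already known to converge is treated in much greater generality in [8, Thm. 3.4].

### 2.3. Two-Step Energies

The ingredients of our global argument have precedents.

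- Golub and Varga [9] related two-step linear iterations to successive overrelaxation on a doubled system. Descent for projected overrelaxation is classical; see Mangasarian [10].
- Energies that are symmetric in two consecutive states were used for parallel neural dynamics in [11, 12].
- Our form $Q$ below is of Störmer–Verlet type. Orvieto [13] used such forms for the heavy ball method on smooth quadratics.
- Testing one proximal inequality at an earlier iterate and at a minimizer is the pattern of the ISTA analysis in [14]. Our treatment of the second test follows [4].

What we add is their combination for iteration (2).

## 3. GLOBAL CONVERGENCE OF I-ISTA

**Theorem 1.** *Assume (H), $0\le\beta<1$ and $0<\tau L<2(1+\beta)$. Then $x^k\to x^*$ from every starting point.*

*Proof.* Define

$$h(u)\triangleq\tau\sum_i\big(\gamma|x_i^*+u_i|-r_i(x_i^*+u_i)\big),\qquad Q(u,v)\triangleq\tau\langle Au,Av\rangle+\tfrac{1+\beta}2\|u-v\|^2 .$$

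By (3), every summand of $h$ is nonnegative and $h(0)=0$. The form $Q$ is symmetric. Since $4\langle Au,Av\rangle=\|A(u+v)\|^2-\|A(u-v)\|^2$,

$$Q(u,v)\ge\tfrac\tau4\|A(u+v)\|^2+\tfrac{2(1+\beta)-\tau L}{4}\|u-v\|^2\ge0. \tag{5}$$

Up to a constant independent of $u$, the function

$$G_k(u)\triangleq h(u)+Q(u,e^k)-\tfrac\beta2\|u-e^{k-1}\|^2$$

equals $\tau\gamma\|x^*+u\|_1+\frac12\|x^*+u-z^k\|^2$. Indeed, both have the same ℓ₁ term and the quadratic term $\frac12\|u\|^2$, and their linear terms agree because

$$-\tau r+\tau A^TAe^k-(1+\beta)e^k+\beta e^{k-1}=x^*-z^k. \tag{6}$$

Thus $G_k$ is 1-strongly convex with minimizer $e^{k+1}$, and so

$$G_k(e^{k+1})+\tfrac12\|u-e^{k+1}\|^2\le G_k(u)\qquad\text{for all }u. \tag{7}$$

Write $P_k\triangleq h(e^k)+Q(e^k,e^{k-1})\ge0$ and $\delta_k\triangleq\frac12\|x^{k+1}-x^{k-1}\|^2$. Then $G_k(e^{k+1})=P_{k+1}-\beta\delta_k$.

*Take $u=e^{k-1}$ in (7).* Add $h(e^k)$ to both sides and use the symmetry of $Q$ to get

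$$P_{k+1}+h(e^k)+(1-\beta)\delta_k\le P_k+h(e^{k-1}).$$

This telescopes, so $\sum_k\delta_k<\infty$.

*Take $u=0$ in (7).* With $a_k\triangleq\frac12\|e^k\|^2$, we get

$$P_{k+1}+(a_{k+1}-\beta a_k)\le(a_k-\beta a_{k-1})+\beta\delta_k. \tag{8}$$

This also telescopes. With $B\triangleq(1-\beta)a_0+\beta\sum_k\delta_k$, it gives

$$\sum_{k=1}^NP_k+a_N\le\beta a_{N-1}+B\qquad(N\ge1).$$

By induction $a_N\le B/(1-\beta)$, and hence $\sum_kP_k<\infty$. Therefore $P_k\to0$, and (5) yields

$$h(e^k)\to0,\qquad Ae^k=\tfrac12A(e^k+e^{k-1})+\tfrac12A(e^k-e^{k-1})\to0. \tag{9}$$

Only now do we use (H). Since $h(e^k)\ge\tau\sum_{i\notin E}(\gamma-|r_i|)|e_i^k|$, the entries of $e^k$ outside $E$ tend to zero. Then (9) gives $A_Ee_E^k\to0$, and $\mu>0$ gives $e^k_E\to0$. ∎

To see where $G_k$ comes from, consider the symmetric function $h(u)+h(v)+Q(u,v)$. On the diagonal it equals $2\tau(F(x^*+u)-F(x^*))$. Each step of I-ISTA replaces the older of its two arguments by an overrelaxed minimization, as in [9].

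## 4. EVENTUAL REDUCTION TO THE HEAVY BALL METHOD

**Theorem 2.** *Under the assumptions of Theorem 1, for all large $k$ the error $e^k$ vanishes outside $E$ and*

$$e_E^{k+1}=\big((1+\beta)I-\tau A_E^TA_E\big)e_E^k-\beta e_E^{k-1}. \tag{10}$$

*Proof.* By Theorem 1, $z^k\to z^*\triangleq x^*+\tau r$. By (3) and (H), we have $z_i^*=x_i^*+\tau\gamma\operatorname{sgn}(x_i^*)$ for $i\in E$, and $|z_i^*|<\tau\gamma$ for $i\notin E$. Hence, for $z$ near $z^*$, the vector $S_{\tau\gamma}(z)-x^*$ equals $z-z^*$ on $E$ and vanishes elsewhere. Now substitute $z^k-z^*=((1+\beta)I-\tau A^TA)e^k-\beta e^{k-1}$, which is (6). ∎

## 5. RATE OF CONVERGENCE OF I-ISTA

The inertia proposed in [1] is built from

$$\beta^*\triangleq\max\left\{\left(\frac{\sqrt{\kappa_E}-1}{\sqrt{\kappa_E}+1}\right)^2,\ \left(1-\sqrt{\frac2{\kappa'+1}}\right)^2\right\}.$$

**Theorem 3.** *Assume (H) and $\mu<L$. Let $\tau=\tau^*$ and $0\le\beta\le\beta^*$. From every starting point the iterates converge to $x^*$, and $\|x^k-x^*\|=O(k\,q(\beta)^k)$, where*

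$$q(\beta)\triangleq\frac{q_0+\beta+\sqrt{(q_0+\beta)^2-4\beta}}2. \tag{11}$$

*Moreover, $q(0)=q_0$, $\ q(\beta)<q_0$ for $\beta>0$, and $q(\beta^*)=\sqrt{\beta^*}$.*

*In particular, let $\beta=\min\{\beta^*,C\}$ for any $C>0$. Then I-ISTA converges linearly to the same minimizer as ISTA, with a rate below $q_0$. That rate is $\sqrt{\beta^*}$ if $\beta^*\le C$.*

For $C<1/3$, the last paragraph is Theorem 3 of [1]. The condition $\mu<L$ says that $q_0>0$, which [1] assumes implicitly. If $\mu=L$, then $q_0=\beta^*=0$, the two methods coincide, and (10) shows that they terminate finitely.

*Proof.* Let $s\triangleq\sqrt{2/(\kappa'+1)}\in(0,1)$, so that $q_0=1-s^2$. From $(\sqrt{\kappa_E}+1)^2\le2(\kappa'+1)$ we get $s\le2/(\sqrt{\kappa_E}+1)$. The second term in the definition of $\beta^*$ is therefore the larger, and

$$0<\beta^*=(1-s)^2<q_0<1.$$

Since also $\tau^*L<2$, Theorems 1 and 2 apply.

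In an eigenbasis of $A_E^TA_E$, recurrence (10) splits into scalar recurrences with characteristic polynomials

$$\rho^2-t\rho+\beta,\qquad t=1+\beta-\tau^*\lambda, \tag{12}$$

where $\lambda\in[\mu,L]$ runs over the eigenvalues. Since $|1-\tau^*\lambda|\le q_0$, we have $|t|\le t_0\triangleq q_0+\beta$, and $t=t_0$ for $\lambda=\mu$. Furthermore,

$$t_0-2\sqrt\beta=(1-\sqrt\beta)^2-s^2\ge0,$$

with equality at $\beta=\beta^*$. Thus $q(\beta)$ is real, it is the larger root of (12) for $\lambda=\mu$, and $q(\beta^*)=\sqrt{\beta^*}$.

No root of (12) is larger in modulus. A nonreal root has modulus $\sqrt\beta\le t_0/2\le q(\beta)$. A real root has modulus at most $\frac12(|t|+\sqrt{t^2-4\beta})\le q(\beta)$. Allowing for double roots, we obtain $\|e^k\|=O(k\,q(\beta)^k)$.

Finally,

$$t_0^2-4\beta=(q_0-\beta)^2-4\beta(1-q_0).$$

The square root in (11) is therefore at most $q_0-\beta$, with equality only for $\beta=0$. This gives $q(0)=q_0$, and $q(\beta)<q_0$ for $\beta>0$. ∎

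### Remarks on Theorem 3

**The rate is attained.** Let $0<\beta\le\beta^*$ and $q=q(\beta)$. Let $K$ be an index from which (10) holds. Suppose that $e_E^K-(\beta/q)e_E^{K-1}$ has a nonzero projection on the $\mu$-eigenspace. For $\lambda>\mu$ we have $|t|<t_0$, which gives two cases.

- If $\beta<\beta^*$, the $\mu$-component of $e^k_E$ is $q^k(w+o(1))$ with $w\neq0$, and the other components are $o(q^k)$.
- If $\beta=\beta^*$, the $\mu$-component is $kq^k(w+o(1))$ with $w\ne0$, and the others are $O(q^k)$.

In both cases $\|e^k\|^{1/k}$ and $\|e^{k+1}\|/\|e^k\|$ tend to $q$.

Such runs exist. Take $x^0=x^*+\varepsilon v$, where $v$ is a $\mu$-eigenvector extended by zeros. Recurrence (10) is stable, so for small $\varepsilon\neq0$ it holds from $K=0$, and the projection above is $\varepsilon(1-\beta/q)v_E\ne0$. For $\beta=0$, the same start gives $e^k=\varepsilon q_0^kv$. Hence $q(\beta)$ and $q_0$ are the exact worst-case rates of the two methods.

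**Quotients cannot be used for every starting point.** Take

$$A=\operatorname{diag}(1,\sqrt3),\qquad y=(2,\,4/\sqrt3)^T,\qquad\gamma=1,\qquad C=1/4.$$

Then $x^*=(1,1)^T$ satisfies (H), $\tau^*=1/2$, and $\beta=\beta^*=3/2-\sqrt2$. Start at $x^0=(1,2)^T$. As long as the iterates stay positive, $e^k=(0,c_k)^T$ with

$$c_{k+1}=-\sqrt{2\beta}\,c_k-\beta c_{k-1},\qquad c_{-1}=c_0=1.$$

This recurrence gives $c_1=-1/2$, $c_2=(3\sqrt2-4)/2$ and $c_{k+4}=-\beta^2c_k$. So $c_k\ge-1/2$ for all $k$, and the iterates do stay positive. Thus $\|e^{4j}\|=\|e^{4j-1}\|\neq0$ for every $j$, and the upper limit of the quotients is at least 1. The theorem of [1] must therefore be read in the root sense used in its proof.

## 6. CONSEQUENCES FOR THE CHOICE OF PARAMETERS

Johnstone and Moulin asked whether convergence extends to all $\beta\in[0,1)$. For constant parameters the answer is yes, even without (H).

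**Proposition 4.** *If $0\le\beta<1$ and $0<\tau L<2(1+\beta)$, then I-ISTA converges to a minimizer of (1) from every starting point.*

*Proof.* The proof of Theorem 1 up to (9) holds for any minimizer $x^*$. It shows that the iterates are bounded and that

$$F(x^k)-F(x^*)=\tfrac12\|Ae^k\|^2+h(e^k)/\tau\to0.$$

So some subsequence $x^{k_j}$ converges to a minimizer, which we now take as $x^*$. Summing (8) from $k_j$ gives $a_N\le\beta a_{N-1}+\varepsilon_j$ for $N>k_j$, where $\varepsilon_j\triangleq a_{k_j}+\beta\sum_{k\ge k_j}\delta_k\to0$. Hence $\limsup_Na_N\le\varepsilon_j/(1-\beta)$ for every $j$, and $a_N\to0$. ∎

In particular, the step size $\tau=2/L$ recommended in [1, Sec. 6] gives convergence for every constant $\beta\in(0,1)$. We make no claim about the varying inertia used in the experiments of [1].

Under the assumptions of Theorem 3, the cap $C$ can simply be dropped. The choice $(\tau^*,\beta^*)$ then has rate $1-\sqrt{2/(\kappa'+1)}$, compared with $1-2/(\kappa'+1)$ for ISTA.
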